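\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\HH{\mathrm{H}}
\def\I{\mathrm{I}}
\def\J{\mathrm{J}}
\def\prox{\mathrm{prox}}
\def\proj{\mathrm{proj}}
\def\dist{\mathrm{dist}}
\def\tr{\mathrm{tr}}
\def\vol{\mathrm{vol}}
\def\eps{\varepsilon}

\title{On the number of evaluations needed to compute the proximal operator of the sum of two convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Adly, Bourdin and Caubet showed that no formula of a certain algebraic type expresses $\prox_{f+g}$ through $\prox_f$ and $\prox_g$. We determine, up to absolute constants, how many evaluations of $\prox_{\gamma f}$ and $\prox_{\gamma g}$ a deterministic procedure needs in the worst case to approximate $\prox_{f+g}(x)$. In dimension $d$, for an error $\eps R$, where $R$ bounds a dual solution and $\eps$ is below an absolute constant, the answer is
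$$ d\,\log\Big(1+\frac{1}{d\eps}\Big). $$
Step sizes are arbitrary and computations between evaluations are free. The lower bound, which is the main contribution, holds for Lipschitz functions. It survives if each query may minimize exactly $f+\varphi$ or $g+\varphi$, for any supercoercive convex function $\varphi$. The same complexity is obtained for minimizing the sum of two Lipschitz convex functions and, when $d\geq2$, for approximate feasibility of two convex sets given by their projections. Hence, at high accuracy, no deterministic splitting method improves on the order $d\log(1/\eps)$ of cutting-plane methods. For large $d$ and $\eps\leq d^{-C}$, we also prove that randomized procedures based on proximal evaluations can save at most a factor of order $\log d$ in the computation of $\prox_{f+g}(x)$.
\end{abstract}

\tableofcontents

\section{Introduction, notations and basics}

\subsection{Introduction}

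Moreau's \textit{proximal operator} \cite{Moreau} is the elementary operation of splitting methods. These methods treat a sum $f+g$ of convex functions by solving subproblems that involve only one of the two terms. This paper measures the price of that restriction. The notations, which are standard, are collected in Section~\ref{secnot}.

\paragraph{Motivations from the search for a closed formula.}
Adly, Bourdin and Caubet \cite{ABC} describe as an open challenge the problem of expressing $\prox_{f+g}$ conveniently through $\prox_f$ and $\prox_g$. The identity $\prox_{f+g}=\prox_f\circ\prox_g$ holds only for special pairs \cite{Yu}. Under the condition $\partial(f+g)=\partial f+\partial g$, they prove that
\begin{equation}\label{eqABC}
\prox_{f+g}=\prox_f\circ\prox^f_g,\qquad\text{where}\quad \prox^f_g:=(\I+\partial g\circ\prox_f)^{-1},
\end{equation}
and they compute $\prox^f_g$ by an infinite iteration, the dual forward-backward method of \cite{CDV}. In \cite[Appendix~A]{ABC} they use quadratic functions on the real line to exclude every formula that is a linear combination of compositions of linear combinations of $\I$, $\prox_f$, $\prox_g$ and their inverses.

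That argument does not apply to a procedure that divides, branches or adapts its step sizes, since such a procedure identifies these quadratic functions at once. It also leaves open whether a short formula could be extremely accurate. We therefore ask how many evaluations an \textit{arbitrary} procedure needs, as a function of the dimension and of the accuracy.

\paragraph{The cost of the proximal operator of a sum and main result.}
Formula~\eqref{eqABC} provides a natural scale, namely the distance from $x$ to $\prox^f_g(x)$. We consider the following problem in a real Hilbert space $\HH$ of dimension $d$.
\begin{quote}
$(\mathcal P)$ \ Given $x\in\HH$, $R>0$ and $\eps>0$, and knowing that some $y\in\prox^f_g(x)$ satisfies $\|x-y\|\leq R$, find a point within distance $\eps R$ of $\prox_{f+g}(x)$.
\end{quote}
The assumption holds, for instance, if $g$ is $R$-Lipschitz on $\HH$. Let
$$ \Lambda(d,\eps):=d\log\Big(1+\frac1{d\eps}\Big),\qquad \Lambda(\infty,\eps):=\frac1\eps . $$
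Our main result (Theorem~\ref{thmmain}) states that the worst-case number of evaluations that a deterministic procedure needs for $(\mathcal P)$ is of order $\Lambda(d,\eps)$. It holds for all $1\leq d\leq\infty$ and all $\eps$ below an absolute constant. The order is $1/\eps$ when $d\geq1/\eps$, and $d\log(1/\eps)$ when $\eps\leq d^{-2}$.

The lower bound allows much more than proximal evaluations. A query may be any subproblem whose solution is certified by one value and one subgradient of $f$, or of $g$, at one point (Definition~\ref{defquery}). This includes variable metric steps and the exact minimization of $f$ plus any supercoercive convex model of $g$.

\paragraph{Relationship with the classical complexity bounds.}
In high dimension the order $1/\eps$ is known. It is attained by accelerated methods \cite{BT,CP}, and Woodworth and Srebro \cite{WS} proved lower bounds for sums of functions given by proximal oracles. Their constructions spend a new direction on each query, so in dimension $d$ they stop after $O(d)$ queries.

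In fixed dimension, the order $d\log(1/\eps)$ for \textit{subgradient} oracles is due to Nemirovsky and Yudin \cite{NY}. Obozov and Gasnikov \cite{OG} recently obtained tight bounds of the form $d\log(1+v/d)$, where $v$ is the dimension-free complexity, for gradient, subgradient and separation oracles, including for randomized methods. Diakonikolas, Guzm\'an and Mart\'inez-Rubio \cite{DGM} proved a randomized lower bound of order $d\log(1/\eps)/\log d$ for approximate fixed points of a nonexpansive map, when $\eps$ is polynomially small in $d$.

These lower bounds hide the solution in one function or one map. They do not transfer to our setting, because one proximal evaluation with a large step size essentially minimizes a function. The difficulty has to lie in the interaction of two functions, each of which can be optimized globally. To our knowledge, no lower bound of order $d\log(1/\eps)$ was known for proximal oracles with free step sizes.

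Our proof, given in Section~\ref{sec2}, uses a resisting oracle in the sense of \cite{NY}. The adversary maintains a candidate minimizer and a candidate multiplier. Each answer imposes one linear constraint on each of them, and optimality couples them by a \textit{bilinear} equation. The bilinear term lets the adversary open a small gap of either sign, answer the query inside this gap, and close the gap in another direction. We show that this costs only a bounded amount of a log-determinant potential. The potential is a regularized form of Vaidya's volumetric barrier \cite{Vaidya} (see also \cite{OG}), used here by the adversary instead of the algorithm.

The matching procedure of Section~\ref{sec3} assembles known tools: the cuts of projective splitting \cite{ES}, the center of gravity method, and accuracy certificates \cite{NOR}.

\paragraph{Some other applications and open questions.}
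In Section~\ref{sec41} we show that $\Lambda(d,\eps)$ is also the deterministic complexity of minimizing a sum of two Lipschitz convex functions and, for $d\geq2$, of approximate two-set convex feasibility. In Section~\ref{sec42} a different construction gives the lower bound $d\log(1/\eps)/\log d$ for randomized procedures that solve $(\mathcal P)$ by proximal evaluations, when $d$ is large and $\eps\leq d^{-C}$. We do not know whether the factor $\log d$ can be removed.

\subsection{Notations and basics}\label{secnot}

Throughout, $\HH$ is a real Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$, and $\Gamma_0(\HH)$ is the set of proper, lower semicontinuous and convex functions on $\HH$. For $h\in\Gamma_0(\HH)$, the point $\prox_h(w):=(\I+\partial h)^{-1}(w)$ is the minimizer of $h+\frac12\|\cdot-w\|^2$. An \textit{$\eps$-minimizer} of $h$ is a point where $h\leq\inf h+\eps$. We refer to \cite{BC} for convex analysis. Constants hidden in $O(\cdot)$ are absolute.

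The following three classical facts are used in Sections~\ref{sec3} and~\ref{sec42} only.
\begin{enumerate}
\item[(F1)] A closed half-space whose boundary contains the centroid of a convex body of $\R^n$ contains at most a fraction $1-1/e\leq2/3$ of its volume \cite{Grunbaum}.
\item[(F2)] If $X$ is a centered Gaussian vector, $K$ a closed symmetric convex set and $T=\{w: |\langle a,w\rangle|\leq1\}$, then $\mathbb P(X\in K\cap T)\geq\mathbb P(X\in K)\,\mathbb P(X\in T)$ \cite{Khatri,Sidak}.
\item[(F3)] If $n$ is even and $U$ is Haar distributed on $\mathrm{SO}(n)$, the expected counting measure of the eigenangles of $U$ in $[0,\pi]$ has a density bounded by $n/\pi$ \cite[Chapter~3]{Meckes}.
\end{enumerate}

\section{The lower bound for deterministic procedures}\label{sec2}

\subsection{Definition and main result}

For $h\in\Gamma_0(\HH)$, let $\J(h):=\{(y,\xi,v)\in\HH\times\HH\times\R : \xi\in\partial h(y),\ v=h(y)\}$.

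\begin{definition}[Queries and procedures]\label{defquery}
A \textit{query} is a set $S\subset\HH\times\HH\times\R$ that meets $\J(h)$ for every $1$-Lipschitz convex function $h:\HH\to\R$. An \textit{answer} of $h$ to $S$ is an element of $S\cap\J(h)$. A \textit{deterministic procedure with $N$ queries} selects, $N$ times in succession, one of the functions $f$, $g$ and a query, and receives an answer. It then outputs a point of $\HH$. The selections and the output are arbitrary functions of the previous answers. The procedure \textit{solves} a problem if its output is correct for all admissible $f$, $g$ and all choices of answers.
\end{definition}

\begin{example}\label{exquery}
The following conditions on $(y,\xi,v)$ define queries.
\begin{enumerate}
\item[(a)] $y+\gamma\xi=w$, where $\gamma>0$ and $w\in\HH$. The answer is unique and gives $y=\prox_{\gamma h}(w)$ and $h(y)$. We call this a \textit{proximal query}.
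\item[(b)] $y=w$. The answer gives $h(w)$ and an element $w+\xi$ of $\prox_h^{-1}(w)$.
\item[(c)] $-\xi\in\partial\varphi(y)$, where $\varphi\in\Gamma_0(\HH)$ is supercoercive, that is, $\varphi(y)/\|y\|\to+\infty$ as $\|y\|\to\infty$. The answer gives an exact minimizer of $h+\varphi$.
\item[(d)] $w-y=\max(v-t,0)\,\xi$, where $(w,t)\in\HH\times\R$. This is the optimality condition for the function $\|\cdot-w\|^2+\max(h-t,0)^2$, and $(y,\max(v,t))$ is the projection of $(w,t)$ onto the epigraph of $h$.
\end{enumerate}
\end{example}

\begin{theorem}\label{thmmain}
There exist absolute constants $c$, $C$, $\eps_0>0$ such that the following holds for all $1\leq d\leq\infty$ and $0<\eps\leq\eps_0$.
\begin{enumerate}
\item[\rm(i)] Every deterministic procedure that solves $(\mathcal P)$ needs at least $c\,\Lambda(d,\eps)$ queries. This holds even if $x=0$, $R=1$, and $f$, $g$ are known to be $1$-Lipschitz.
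\item[\rm(ii)] There is a deterministic procedure that solves $(\mathcal P)$, for general $f$, $g\in\Gamma_0(\HH)$, with at most $C\,\Lambda(d,\eps)$ proximal queries.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\Lambda(d,\eps)\to\infty$ as $\eps\to0$, no deterministic procedure with a bounded number of queries computes $\prox_{f+g}$ exactly, in any dimension. A formula of the type considered in \cite[Appendix~A]{ABC} would be such a procedure, with queries (a) and (b).
\end{remark}

Assertion (i) will follow from the next statement.

\begin{proposition}\label{propkey}
There is an absolute constant $C_0\geq1$ with the following property. Let $\HH=\R^d$ with $d=1$ or $d\geq16$, let $N\geq0$, and put $\eta:=\exp(-C_0(1+N/d))$. For every deterministic procedure with $N$ queries, there exist $1$-Lipschitz convex functions $f$, $g$, a point $x^*$ with $\|x^*\|\leq1$, and a run of the procedure on $(f,g)$ with output $\hat x$, such that
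$$ f(x^*)+g(x^*)=0,\qquad f+g\geq\frac\eta d\,\|\cdot-x^*\|,\qquad \|\hat x-x^*\|\geq\eta . $$
\end{proposition}

The case $d\geq16$ is proved below and the case $d=1$ in Appendix~\ref{app}.

\subsection{Transcripts}

Let $\HH=\R^d$ and fix a \textit{margin} $m\in(0,1/2]$. The signs $\nu=1$ and $\nu=-1$ stand for $f$ and $g$ respectively. A \textit{transcript} is a finite list of entries $(\nu_i,y_i,\xi_i,v_i)$ such that $\|\xi_i\|\leq1$ and
$$ \ell_i(y_k)\leq v_k\quad\text{whenever }\nu_i=\nu_k,\qquad\text{where }\ \ell_i(y):=v_i+\langle\xi_i,y-y_i\rangle . $$
For $p=(x,\sigma)$ and $q=(\lambda,\tau)$ in $\R^d\times\R$, we define
\begin{align*}
A_i(p)&:=\nu_i\sigma-\ell_i(x),\\
B_i(q)&:=v_i-\nu_i(\langle\lambda,y_i\rangle-\tau)-m(1+\|y_i\|),\\
\Delta(p,q)&:=\sigma+\tau-\langle\lambda,x\rangle .
\end{align*}
One should think of $p$ as a point where the graphs of $f$ and $-g$ touch, and of $\langle\lambda,\cdot\rangle-\tau$ as an affine function that separates them. The equation $\Delta(p,q)=0$ says that the point lies on the graph of this function. The functions $A_i$ and $B_i$ are affine and nonconstant.

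\begin{lemma}\label{lemcomplete}
Assume that $A_i(p)\geq0$ and $B_i(q)\geq0$ for all $i$, that $\Delta(p,q)=0$, and that $\|x\|\leq1$ and $\|\lambda\|\leq1/2$. Then there exist $1$-Lipschitz convex functions $h_1$, $h_{-1}$ such that $(y_i,\xi_i,v_i)\in\J(h_{\nu_i})$ for all $i$, and $h_1+h_{-1}\geq2m\|\cdot-x\|$ with equality at $x$.
\end{lemma}

\begin{proof}
Let $h_\nu$ be the maximum of the function $\nu(\langle\lambda,\cdot\rangle-\tau)+m\|\cdot-x\|$ and of the $\ell_i$ with $\nu_i=\nu$. If $\nu_i=\nu$, the first function is at most $v_i$ at $y_i$, because $B_i(q)\geq0$ and $\|y_i-x\|\leq1+\|y_i\|$. Thus $h_\nu(y_i)=v_i$ and $\xi_i\in\partial h_\nu(y_i)$. At $x$ the first function equals $\nu\sigma$, and $\ell_i(x)\leq\nu\sigma$. Hence $h_\nu(x)=\nu\sigma$, and the result follows.
\end{proof}

The next lemma is the only place where the nature of the queries matters.

\begin{lemma}\label{lemanswer}
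Let $\nu\in\{\pm1\}$ and let $S$ be a query. Let $D_1$, $D_2\subset\R^{d+1}$ be nonempty compact sets such that
\begin{itemize}
\item $\|x\|\leq1$ and $A_i(p)\geq0$ for all $p=(x,\sigma)\in D_1$ and all $i$;
\item $\|\lambda\|\leq1/2$ and $B_i(q)\geq0$ for all $q=(\lambda,\tau)\in D_2$ and all $i$;
\item $\nu\Delta\geq2m$ on $D_1\times D_2$.
\end{itemize}
Then the transcript can be extended by an entry $(\nu,y,\xi,v)$ with $(y,\xi,v)\in S$, whose functions $A$ and $B$ are nonnegative on $D_1$ and $D_2$ respectively.
\end{lemma}

\begin{proof}
Let $h$ be the maximum of the $\ell_i$ with $\nu_i=\nu$ and of the functions
$$ \nu(\langle\lambda,\cdot\rangle-\tau)+m(1+\|\cdot\|),\qquad(\lambda,\tau)\in D_2 . $$
It is convex and $1$-Lipschitz. Since $B_i\geq0$ on $D_2$, the set $\J(h)$ contains all earlier answers of sign $\nu$. Hence any $(y,\xi,v)\in S\cap\J(h)$ extends the transcript. The equality $v=h(y)$ gives $B\geq0$ on $D_2$. For $p=(x,\sigma)\in D_1$ and $q=(\lambda,\tau)\in D_2$ we have
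$$ \nu(\langle\lambda,x\rangle-\tau)+m(1+\|x\|)\leq\nu\sigma-\nu\Delta(p,q)+2m\leq\nu\sigma . $$
Together with $A_i(p)\geq0$, this gives $\nu\sigma\geq h(x)\geq v+\langle\xi,x-y\rangle$, that is, $A(p)\geq0$.
\end{proof}

\subsection{A volumetric potential}\label{secpot}

A \textit{candidate} for a transcript is a pair $(p,q)=((x,\sigma),(\lambda,\tau))$ such that $\Delta(p,q)=0$, and $A_i(p)>0$ and $B_i(q)>0$ for all $i$. Given a candidate and a \textit{scale} $r>0$, we use the affine charts
\begin{align*}
P_1(a,s)&:=(x+ra,\ \sigma+r\langle\lambda,a\rangle+r^2s),\\
P_2(b,t)&:=(\lambda+rb,\ \tau+r\langle x,b\rangle+r^2t),
\end{align*}
defined on $\R^d\times\R$. They are chosen so that
\begin{equation}\label{eqgap}
\Delta(P_1(a,s),P_2(b,t))=r^2\big(s+t-\langle a,b\rangle\big).
\end{equation}
Define vectors $c_{1i}$, $c_{2i}\in\R^{d+1}$ by
$$ A_i(P_1(u))=A_i(p)(1+\langle c_{1i},u\rangle),\qquad B_i(P_2(u))=B_i(q)(1+\langle c_{2i},u\rangle). $$
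For $j=1,2$, set
$$ G_j:=\I+\sum_ic_{ji}c_{ji}^\top,\qquad \|u\|_j^2:=u^\top G_ju,\qquad L_j(u):=\sum_i\omega_{ji}\langle c_{ji},u\rangle, $$
where $\omega_{ji}:=c_{ji}^\top G_j^{-1}c_{ji}\in[0,1]$. Note that $\|u\|\leq\|u\|_j$, and that $\|u\|_j<1$ implies $1+\langle c_{ji},u\rangle>0$ for all $i$. The \textit{potential} is
$$ \Phi:=\log\det G_1+\log\det G_2\geq0 . $$
We call the candidate \textit{wide} at scale $r$ if $G_1$ and $G_2$ have, in total, fewer than $d/2$ eigenvalues larger than $2$. Finally we put $\kappa:=10^{-3}$ and $K:=2(4+\kappa^{-2})$.

\begin{lemma}\label{lemscale}
Replacing $r$ by $r/2$ does not increase $\Phi$. If the candidate is not wide at scale $r$, it decreases $\Phi$ by at least $d/5$.
\end{lemma}

\begin{proof}
Let $M$ be the matrix with rows $c_{ji}^\top$. Halving $r$ replaces $M$ by $MD$, where $D=\mathrm{diag}(\frac12,\dots,\frac12,\frac14)$, and
$$ \det(\I+DM^\top MD)=\det(\I+MD^2M^\top)\leq\det(\I+\tfrac14MM^\top). $$
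A singular value $s$ of $M$ therefore accounts for a decrease of at least $\log\frac{1+s^2}{1+s^2/4}\geq0$. This exceeds $\log\frac85>\frac25$ if $1+s^2>2$.
\end{proof}

\begin{lemma}\label{lemmove}
Let $u_1=(a,s)$ and $u_2=(b,t)$ satisfy $\|u_j\|_j\leq1/2$, $L_j(u_j)=0$ and $s+t=\langle a,b\rangle$. Then $(P_1(u_1),P_2(u_2))$ is a candidate, and its potential at scale $r$ is at most $\Phi+K$.

The same holds after one entry is added to the transcript, provided that its functions $\alpha_1:=A\circ P_1$ and $\alpha_2:=B\circ P_2$ satisfy
\begin{equation}\label{eqslack}
\alpha_j(u_j)\geq\kappa\|\gamma_j\|_j,\qquad\text{where }\ \gamma_j:=G_j^{-1}\nabla\alpha_j,\quad j=1,2.
\end{equation}
Here $G_j$, $L_j$ and $\Phi$ refer to the transcript before the addition.
\end{lemma}

\begin{proof}
We treat the second assertion; for the first, omit the terms containing $\alpha_j$. The new pair is a candidate by \eqref{eqgap}, since $\|u_j\|_j<1$ and $\gamma_j\neq0$. Its first chart is
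$$ P_1'(u)=P_1(u_1+Eu),\qquad E(a',s'):=(a',\,s'+\langle b,a'\rangle). $$
With $\delta_i:=\langle c_{1i},u_1\rangle$, its first matrix is thus $G_1'=\I+E^\top XE$, where
$$ X:=\sum_i\frac{c_{1i}c_{1i}^\top}{(1+\delta_i)^2}+\frac{\nabla\alpha_1\nabla\alpha_1^\top}{\alpha_1(u_1)^2}. $$
We have $\det E=1$ and $\|E^{-1}(a',s')\|^2\leq\|(a',s')\|^2+s'^2+2\langle b,a'\rangle^2$. Hence $E^{-\top}E^{-1}\preceq\I+Y$ for some $Y\succeq0$ with $\tr\,Y\leq2$, and $\det G_1'\leq\det(\I+Y+X)$. By concavity of $\log\det$, and since $G_1\succeq\I$,
\begin{align*}
\log\det G_1'-\log\det G_1&\leq\tr\big(G_1^{-1}(\I+Y+X-G_1)\big)\\
&\leq2+\sum_i\omega_{1i}\big((1+\delta_i)^{-2}-1\big)+\frac{\|\gamma_1\|_1^2}{\alpha_1(u_1)^2}.
\end{align*}
Now $\sum_i\delta_i^2\leq1/4$, and $(1+\delta)^{-2}-1\leq-2\delta+8\delta^2$ for $|\delta|\leq1/2$. The middle sum is therefore at most $-2L_1(u_1)+2=2$. The last term is at most $\kappa^{-2}$. The same estimate holds for $G_2$, with $a$ in place of $b$ in the definition of $E$.
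\end{proof}

We can now show that an arbitrary query has a bounded cost. Define
\begin{gather*}
Z_1:=\{(a,s): L_1(a,s)=0,\ \langle x,a\rangle=0\},\\
Z_2:=\{(b,t): L_2(b,t)=0,\ \langle\lambda,b\rangle=0\}.
\end{gather*}
Let $V_j$ be the sum of the eigenspaces of $G_j$ for the eigenvalues at most $2$, and let
$$ W:=\{e\in\R^d : (e,0)\in Z_1\cap Z_2\cap V_1\cap V_2\}. $$
Then $\|(e,0)\|_j\leq\sqrt2\,\|e\|$ for $e\in W$. If $d\geq16$ and the candidate is wide, then $\dim W>d/2-4\geq4$.

\begin{lemma}\label{lemstep}
Let $d\geq16$, and consider a candidate that is wide at a scale $r\leq1/4$, with $\|x\|$, $\|\lambda\|\leq1/4$ and $m\leq\kappa r^2$. For every sign $\nu$ and every query $S$, there exist an extension of the transcript by an entry $(\nu,y,\xi,v)$ with $(y,\xi,v)\in S$, and vectors $u_j\in Z_j$, that satisfy all the assumptions of Lemma~\ref{lemmove}.
\end{lemma}

\begin{proof}
Write $\Delta_0((a,s),(b,t)):=s+t-\langle a,b\rangle$.

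\medskip
\textit{Step 1: opening a gap.} Choose $e\in W$ with $\|e\|=1/10$, and set $w_1:=(e,0)$ and $w_2:=(-\nu e,0)$. Then $\nu\Delta_0(w_1,w_2)=10\kappa$. Perturbations $n_j$ with $\|n_j\|_j\leq\kappa$ change $\Delta_0$ by at most $2\kappa+\kappa/5+\kappa^2\leq3\kappa$, so that
\begin{equation}\label{eqswing}
7\kappa\leq\nu\Delta_0(w_1+n_1,w_2+n_2)\leq13\kappa .
\end{equation}

\textit{Step 2: answering.} Let $Z_j^\perp$ be the orthogonal complement of $Z_j$ for the scalar product of $\|\cdot\|_j$, and let
$$ D_j:=\{P_j(w_j+n) : n\in Z_j^\perp,\ \|n\|_j\leq\kappa\}. $$
Here $\|w_j+n\|_j<1/2$. Thus, by \eqref{eqgap} and \eqref{eqswing}, Lemma~\ref{lemanswer} applies and provides the new entry. The vector $\gamma_j$ is the gradient of $\alpha_j$ for the same scalar product. Write $\gamma_j=\gamma_j'+\gamma_j''$ with $\gamma_j'\in Z_j$ and $\gamma_j''\in Z_j^\perp$. Nonnegativity of the new functions on $D_1$ and $D_2$ means that $\alpha_j(w_j)\geq\kappa\|\gamma_j''\|_j$.

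\medskip
\textit{Step 3: moving away from the new constraints.} Put $n_j:=\kappa\gamma_j'/\|\gamma_j'\|_j$, or $n_j:=0$ if $\gamma_j'=0$. Then $w_j+n_j\in Z_j$ and
$$ \alpha_j(w_j+n_j)\geq\kappa\|\gamma_j''\|_j+\kappa\|\gamma_j'\|_j\geq\kappa\|\gamma_j\|_j . $$

\textit{Step 4: closing the gap.} Write $w_1+n_1=(a_0,s_0)$ and $w_2+n_2=(b_0,t_0)$, and let $\theta\in[7\kappa,13\kappa]$ be the value of $\nu\Delta_0$ at this pair. Since $\dim W\geq5$, there is $e'\in W$ with $\|e'\|^2=\theta$ and
$$ \langle e',a_0\rangle=\langle e',b_0\rangle=\langle(e',0),\nabla\alpha_1\rangle=\langle(e',0),\nabla\alpha_2\rangle=0 . $$
Set $u_1:=(a_0+e',s_0)$ and $u_2:=(b_0+\nu e',t_0)$. Then $u_j\in Z_j$ and $\Delta_0(u_1,u_2)=\nu\theta-\nu\|e'\|^2=0$. The values of $\alpha_j$ are those of Step~3, so \eqref{eqslack} holds. Finally $\|u_j\|_j\leq\sqrt2\,(1/10+\sqrt{13\kappa})+\kappa<1/2$.
\end{proof}

\subsection{Proof of the lower bound}\label{seclower}

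\begin{proof}[Proof of Proposition~\ref{propkey} for $d\geq16$]
Put
$$ r_0:=\frac1{4\sqrt d},\qquad J:=(5K+1)\Big(1+\frac Nd\Big),\qquad r_*:=2^{-J}r_0,\qquad m:=\kappa r_*^2 . $$
We start from the empty transcript, the candidate $p=q=0$ and the scale $r_0$, so that $\Phi=0$. Round $k$, for $k=1,\dots,N+d$, consists of three operations.
\begin{enumerate}
\item Halve $r$ until the candidate is wide.
\item If $k\leq N$, answer the $k$-th query and choose $u_1$, $u_2$ by Lemma~\ref{lemstep}. If $k>N$, the output $\hat x$ is already determined; choose $e\in W$ with $\langle e,\hat x\rangle=0$ and $\|e\|=1/4$, and take $u_1=(e,0)$, $u_2=0$. In both cases move to the candidate given by Lemma~\ref{lemmove}.
\item If $d$ divides $k$, halve $r$ once more.
\end{enumerate}
We check by induction that all rounds can be carried out. The potential is nonnegative and increases by at most $K$ per round. By Lemma~\ref{lemscale}, operation~1 performs at most $5K(N+d)/d$ halvings in total. In particular it terminates, the total number of halvings never exceeds $J$, and we always have $r\geq r_*$, that is, $m\leq\kappa r^2$. Next, since $u_j\in Z_j$, each round increases $\|x\|^2$ and $\|\lambda\|^2$ by at most $r^2/4$. By operation~3, the sum of $r^2$ over the rounds is at most $\frac43dr_0^2=\frac1{12}$. Thus $\|x\|$, $\|\lambda\|\leq1/4$ throughout, and Lemma~\ref{lemstep} is always applicable.

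In each of the last $d$ rounds, $e$ is orthogonal to $x-\hat x$, so $\|x-\hat x\|^2$ increases by $r^2/16$. The final value $x^*$ of $x$ therefore satisfies
$$ \|x^*-\hat x\|\geq\sqrt d\,r_*/4=2^{-J}/16 . $$
Lemma~\ref{lemcomplete} provides $f=h_1$ and $g=h_{-1}$ for which all the answers were valid, with $f(x^*)+g(x^*)=0$ and $f+g\geq2m\|\cdot-x^*\|$. Since $2m=4^{-J}/(8000\,d)$, it suffices to choose $C_0$ so large that $\eta\leq4^{-J}/8000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmmain}(i)]
Consider a procedure with $N$ queries that approximates $\prox_{f+g}(0)$ within $\eps$ for all $1$-Lipschitz convex $f$, $g$. Let $k\leq d$ be an integer with $k=1$ or $k\geq16$.

We first reduce to dimension $k$. Let $\pi$ be the orthogonal projection onto a $k$-dimensional subspace $E$. For $h$ convex and Lipschitz on $E$, we have $(y,\xi,v)\in\J(h\circ\pi)$ if and only if $(\pi y,\xi,v)\in\J(h)$. A query $S$ on $\HH$ thus induces the query $\{(\pi y,\xi,v):(y,\xi,v)\in S,\ \xi\in E\}$ on $E$, whose answers lift to answers to $S$. Composing $f$ and $g$ with $\pi$ does not change $\prox_{f+g}(0)$. Projecting the output, we obtain a procedure on $E$ with the same accuracy.

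Let $\eta=\exp(-C_0(1+N/k))$ and $\theta:=\eta/k$. The map $h\mapsto h_\theta:=\theta h(\cdot/\theta)$ is a bijection of the $1$-Lipschitz convex functions, and it acts on $\J(h)$ by $(y,\xi,v)\mapsto(\theta y,\xi,\theta v)$. Running our procedure on $(f_\theta,g_\theta)$ and dividing its output by $\theta$ is therefore a procedure for $(f,g)$. We apply Proposition~\ref{propkey} to it. Then $f_\theta+g_\theta\geq\theta\|\cdot-\theta x^*\|$, with equality at $\theta x^*$. Since $\|\theta x^*\|\leq\theta$, we get $-\theta x^*\in\partial(f_\theta+g_\theta)(\theta x^*)$, that is, $\prox_{f_\theta+g_\theta}(0)=\theta x^*$. Consequently
\begin{equation}\label{eqeta}
\eps\geq\theta\|\hat x-x^*\|\geq\eta^2/k .
\end{equation}
With $C_1:=30C_0$, it follows that $C_1(1+N/k)\geq\log(1/(k\eps))$ for every integer $1\leq k\leq d$, the values $2\leq k\leq15$ being covered by the case $k=1$.

Let $\eps\leq\eps_0:=e^{-2C_1}$ and $k:=\min(d,\lfloor\eps_0/\eps\rfloor)$. Then $\log(1/(k\eps))\geq2C_1$, whence
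$$ N\geq\frac k{2C_1}\log\frac1{k\eps}\geq k . $$
If $k=d$, this gives $N\geq\Lambda(d,\eps)/(4C_1)$. Otherwise $N\geq\eps_0/(2\eps)\geq\eps_0\Lambda(d,\eps)/2$.
\end{proof}

\section{A procedure that matches the lower bound}\label{sec3}

\subsection{Certificates from deep cuts}

The usual analysis of the center of gravity method would give $n\log(1/\delta)$ in the next lemma. The improvement comes from bounding the volume of an intersection of few slabs by (F2), a classical device of convex geometry.

\begin{lemma}\label{lemcuts}
Let $E$ be a real Hilbert space of dimension $1\leq n\leq\infty$ and let $\delta\in(0,1]$. Assume that a call at any $z\in E$ returns a continuous affine function $\ell$ with $\ell(z)=-\frac12\|\nabla\ell\|^2$. Then $O(\Lambda(n,\delta))$ calls suffice to find a convex combination of the returned functions that is at most $\delta$ on the ball $\{\|z\|\leq\sqrt2\}$.
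\end{lemma}

\begin{proof}
Denote by $\ell_k$ the function returned at $z_k$. If $n\delta\geq1$, take $z_0=0$ and $z_{k+1}=z_k+\nabla\ell_k$. Then $\|z_{k+1}-z\|^2=\|z_k-z\|^2-2\ell_k(z)$ for all $z$, so $\sum_{k<N}\ell_k\leq1$ on the ball. It suffices to take $N=\lceil1/\delta\rceil=O(\Lambda(n,\delta))$.

If $n\delta<1$, let $K_0$ be the ball of center $0$ and radius $3$, let $z_k$ be the centroid of $K_k$, and let $K_{k+1}:=\{z\in K_k:\langle\nabla\ell_k,z-z_k\rangle\geq0\}$. If some $\nabla\ell_k$ vanishes, then $\ell_k=0$ and we are done. Otherwise, assume that some $z$ with $\|z\|\leq\sqrt2$ satisfies $\ell_k(z)\geq\delta$ for all $k<N$. Then
$$ \langle\nabla\ell_k,z-z_k\rangle\geq\delta+\tfrac12\|\nabla\ell_k\|^2\geq\sqrt{2\delta}\,\|\nabla\ell_k\| . $$
Hence $K_N$ contains $z+Z$, where
$$ Z:=\{w:\|w\|\leq1,\ |\langle\nabla\ell_k,w\rangle|\leq\sqrt{2\delta}\,\|\nabla\ell_k\|\text{ for all }k<N\}. $$
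Let $X$ be a centered Gaussian vector with covariance $\frac\delta2\I$. By Markov's inequality, it lies in the unit ball with probability at least $1/2$, and in each slab with probability at least $3/4$. Its density is at most $(\pi\delta)^{-n/2}$. From (F2), (F1) and the bound $(2\pi e/n)^{n/2}$ for the volume of the unit ball, we get
$$ \tfrac12(3/4)^N(\pi\delta)^{n/2}\leq\vol(Z)\leq\vol(K_N)\leq(2/3)^N(18\pi e/n)^{n/2}. $$
Thus $(9/8)^N\leq2\,(18e/(n\delta))^{n/2}$, which fails for some $N=O(\Lambda(n,\delta))$. For this $N$ we have $\min_{k<N}\ell_k<\delta$ on the ball, and the minimax theorem provides the convex combination.
\end{proof}

The affine functions used next are the separating functions of Eckstein and Svaiter \cite{ES}.

\begin{lemma}\label{lemphase}
Let $F$, $g\in\Gamma_0(\HH)$, $u_0\in\HH$, $\rho$, $R>0$ and $\delta\in(0,1]$. With $O(\Lambda(d,\delta))$ proximal queries to $F$ and $g$, one can find points $a_k$, $b_k$, subgradients $\alpha_k\in\partial F(a_k)$, $\beta_k\in\partial g(b_k)$, and weights $t_k\geq0$ of sum $1$, such that
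$$ \sum_kt_k\big(\langle\alpha_k+\lambda,a_k-u\rangle+\langle\beta_k-\lambda,b_k-u\rangle\big)\leq\delta\rho R $$
whenever $\|u-u_0\|\leq\rho$ and $\|\lambda\|\leq R$.
\end{lemma}

\begin{proof}
Put $\gamma:=\rho/R$ and use the coordinates $z=((u-u_0)/\rho,\lambda/R)$ on $\HH\times\HH$. At the point $(u',\lambda')$, compute $a:=\prox_{\gamma F}(u'-\gamma\lambda')$ and $b:=\prox_{\gamma g}(u'+\gamma\lambda')$. Then $\alpha:=(u'-a)/\gamma-\lambda'\in\partial F(a)$ and $\beta:=(u'-b)/\gamma+\lambda'\in\partial g(b)$. The function
$$ \ell:=\frac{\langle\alpha+\lambda,a-u\rangle+\langle\beta-\lambda,b-u\rangle}{\rho R} $$
is affine in $z$, with gradient $(a+b-2u',\,a-b)/\rho$. Its value at $(u',\lambda')$ is $-(\|u'-a\|^2+\|u'-b\|^2)/\rho^2=-\frac12\|\nabla\ell\|^2$. We conclude by Lemma~\ref{lemcuts}, since $\Lambda(2d,\delta)\leq2\Lambda(d,\delta)$.
\end{proof}

\subsection{Proof of the upper bound}

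\begin{proof}[Proof of Theorem~\ref{thmmain}(ii)]
Let $F:=f+\frac12\|\cdot-x\|^2$. A proximal query to $F$ amounts to one proximal query to $f$. Let $y\in\prox^f_g(x)$ with $\|x-y\|\leq R$, and put $p:=\prox_f(y)$ and $\lambda^*:=x-y$. Then $\lambda^*\in\partial g(p)$ and $-\lambda^*\in\partial F(p)$. In particular $p=\prox_{f+g}(x)$, as in \eqref{eqABC}, and $\|\prox_f(x)-p\|\leq R$ by nonexpansiveness.

Assume that we know a point $u_0$ with $\|u_0-p\|\leq\rho$. We apply Lemma~\ref{lemphase} and evaluate its inequality at $(p,\lambda^*)$. Since $\partial F$ is $1$-strongly monotone and $\partial g$ is monotone, the point $\bar a:=\sum_kt_ka_k$ satisfies
$$ \|\bar a-p\|^2\leq\sum_kt_k\|a_k-p\|^2\leq\delta\rho R . $$
The choice $\delta=\rho/(4R)$ halves $\rho$ with $O(R/\rho)$ queries. Starting from $u_0=\prox_f(x)$ and $\rho=R$, we thus reach $\rho\leq R\max(\eps,1/d)$ with $O(\min(1/\eps,d))=O(\Lambda(d,\eps))$ queries. If $\eps<1/d$, a last application with $\rho=R/d$ and $\delta=d\eps^2$ gives $\|\bar a-p\|\leq\eps R$. Its cost is of order $\Lambda(d,d\eps^2)\leq2\Lambda(d,\eps)$.
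\end{proof}

\section{Some other applications and open questions}\label{sec4}

\subsection{Minimization of a sum and convex feasibility}\label{sec41}

We turn to the two basic problems to which the Douglas-Rachford method is applied.
\begin{quote}
$(\mathcal M)$ \ Knowing that $f$, $g$ are convex and $1$-Lipschitz, and that $f+g$ has a minimizer in the unit ball, find an $\eps$-minimizer of $f+g$.

$(\mathcal F)$ \ Knowing that two closed convex sets $A$, $B$ have a common point in the unit ball, find a point within distance $\eps$ of each of them.
\end{quote}

\begin{theorem}\label{thmapp}
For $\eps$ below an absolute constant, the worst-case complexity of deterministic procedures is of order $\Lambda(d,\eps)$, up to absolute constants, in the following two cases:
\begin{enumerate}
\item[\rm(i)] Problem $(\mathcal M)$ with $1\leq d\leq\infty$, using either proximal queries or arbitrary queries;
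\item[\rm(ii)] Problem $(\mathcal F)$ with $2\leq d\leq\infty$, using evaluations of $\proj_A$ and $\proj_B$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In dimension $k$, Proposition~\ref{propkey} gives $f(\hat x)+g(\hat x)\geq\eta^2/k$ while $\min(f+g)=0$. This is the bound \eqref{eqeta}, so the lower bound follows as in Section~\ref{seclower}, even if the minimal value is known to be $0$. For the upper bound, apply Lemma~\ref{lemphase} with $F=f$, $u_0=0$, $\rho=R=1$ and $\delta=\eps$. Take for $u$ a minimizer in the unit ball and maximize over $\lambda$. By convexity, the weighted averages $\bar a$, $\bar b$ satisfy
$$ f(\bar a)+g(\bar a)\leq f(\bar a)+g(\bar b)+\|\bar a-\bar b\|\leq\min(f+g)+\eps . $$

(ii) The upper bound follows from (i) with $f=\dist(\cdot,A)$ and $g=\dist(\cdot,B)$, since a proximal query to a distance function requires one projection. For the lower bound, write $\HH=\HH'\times\R$ and consider an instance of $(\mathcal M)$ on $\HH'$ with minimal value $0$. Let $A:=\{(y,t):t\geq f(y)\}$ and $B:=\{(y,t):t\leq-g(y)\}$. Each projection onto these sets costs one query, by Example~\ref{exquery}(d). One more query gives $f(0)$, and $A\cap B$ has a point within distance $\sqrt2$ of $(0,f(0))$. After a translation and a dilation, a procedure for $(\mathcal F)$ with $N$ projections finds $(y,t)$ within distance $\sqrt2\eps$ of $A$ and of $B$. Then $f(y)\leq t+2\eps$ and $g(y)\leq-t+2\eps$. By (i), $N+1\geq c\,\Lambda(d-1,4\eps)\geq c\,\Lambda(d,\eps)/8$. The additional query is absorbed for small $\eps$, because $\Lambda(d,\eps)\geq\log(1/\eps)$.
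\end{proof}

\subsection{A lower bound for randomized procedures}\label{sec42}

The adversary of Section~\ref{sec2} adapts the functions to the procedure, so it does not apply to randomized procedures. We now use a fixed distribution of functions, at the price of a factor $\log d$. All procedures in this section are measurable.

\begin{theorem}\label{thmrand}
There is an absolute constant $C$ such that, for $C\leq d<\infty$ and $0<\eps\leq d^{-C}$, the following holds. If a randomized procedure makes at most $N$ proximal queries and solves each instance of $(\mathcal P)$ with probability at least $2/3$, then
$$ N\geq\frac{d\log(1/\eps)}{C\log d}. $$
\end{theorem}

We nest independent linear problems at decreasing scales, a scheme that goes back to \cite{NY}. Each of them is hard by rotational invariance, an idea used for Wishart matrices in \cite{BHSW}. Orthogonal matrices are convenient here because a projection onto their graph costs only two matrix-vector products.

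\begin{lemma}\label{lemhaar}
Let $n$ be even and large enough, let $b\in\R^n$ be a unit vector and let $U$ be Haar distributed on $\mathrm{SO}(n)$. A deterministic procedure adaptively asks for at most $n/2$ products $Uv$ or $U^\top v$. Let $E$ be spanned by the inputs of the products by $U$ and the outputs of the products by $U^\top$. With probability at least $1/2$,
$$ \|(\I-U)^{-1}\|\leq2n\qquad\text{and}\qquad\dist(b,(\I-U)E)\geq c_1/n, $$
where $c_1>0$ is an absolute constant.
\end{lemma}

\begin{proof}
By (F3) and the inequality $|1-e^{i\vartheta}|\geq2\vartheta/\pi$ on $[0,\pi]$, the matrix $\I-U$ is almost surely invertible, and the first bound holds with probability at least $3/4$.

Let $E_k$ be the space $E$ after $k$ products. We may assume that there are $n/2$ products and that each reveals unit vectors $e\perp E_k$ and $w=Ue\perp UE_k$. One of them is chosen by the procedure. Conditionally on the past, the other is uniform on the unit sphere of $E_k^\perp$ or of $(UE_k)^\perp$.

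Let $Y_k:=((\I-U)E_k)^\perp$, which has dimension $n-k$. For $y\in Y_k$, the vectors $y$ and $U^\top y$ have the same projection onto $E_k$. Hence
\begin{equation}\label{eqnorm}
|y|_k:=\dist(y,E_k)=\dist(y,UE_k)\qquad\text{and}\qquad\|y-U^\top y\|\leq2|y|_k .
\end{equation}
Thus $|\cdot|_k$ is a Euclidean norm on $Y_k$, for which the projections onto $E_k^\perp$ and $(UE_k)^\perp$ are isometric isomorphisms. Let $p_k$ be the maximum of $\langle b,\cdot\rangle$ on its unit ball, attained at a point $y$. We have $p_0=1$.

Assume that $e$ is chosen and $w$ is random, the other case being symmetric. Let $y'\in Y_k$ be the vector whose projection onto $(UE_k)^\perp$ is $w$. It is uniform on the unit sphere of $(Y_k,|\cdot|_k)$. Put
$$ \alpha_k:=\langle y,e\rangle,\qquad\zeta_k:=\langle y,w\rangle,\qquad\chi_k:=\langle y',e\rangle,\qquad t:=\frac{\alpha_k-\zeta_k}{1-\chi_k}. $$
The number $\alpha_k\in[-1,1]$ is determined by the past. Conditionally on the past, $\zeta_k$ and $\chi_k$ are each distributed as a coordinate of a uniform unit vector of $\R^{n-k}$. The choice of $t$ gives $y+ty'\perp e-w$, so $y+ty'\in Y_{k+1}$. Since $y'\in UE_{k+1}$, we have $|y+ty'|_{k+1}\leq1$. Moreover $\zeta_k$ is the scalar product of $y$ and $y'$ for $|\cdot|_k$, so $\langle b,y'\rangle=p_k\zeta_k$. Therefore $p_{k+1}\geq p_k(1+t\zeta_k)$. If $|\zeta_k|$, $|\chi_k|\leq1/10$, this yields
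$$ \log p_{k+1}\geq\log p_k+\alpha_k\zeta_k-4(\zeta_k^2+\chi_k^2). $$
By the fourth moment bound $3/(n-k)^2$, this smallness condition holds for all $k<n/2$ with probability $1-O(1/n)$. The martingale sum $\sum_k\alpha_k\zeta_k$ has variance at most $1$, and $\sum_k(\zeta_k^2+\chi_k^2)$ has mean at most $2$. Hence, with probability at least $3/4$, we have $p_{n/2}\geq c_2$ for an absolute constant $c_2>0$.

When both events occur, \eqref{eqnorm} gives a vector $y\perp(\I-U)E$ with $\langle b,y\rangle\geq c_2$ and $\|y\|\leq4n$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmrand}]
It suffices to work in $\R^{2n}$ with $n:=2\lfloor d/4\rfloor$, which is large. In this proof we also allow the step size $\gamma=0$, and an answer means the point $\prox_{\gamma h}(w)$ together with its value. Put
$$ \mu:=n^{-6},\quad\beta:=n^{-4},\quad\delta:=n^{-10},\quad\rho:=5n^{-7},\quad\theta:=\mu\delta^2/16,\quad q:=\lfloor n/6\rfloor . $$
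Let $\mathcal C$ be the set of convex functions $h\geq\|\cdot\|^2$ on $\R^{2n}$ such that $h(z)=\|z\|^2$ for $\|z\|\geq1$. By convexity, such a function is at most $1$ on the unit ball, and its subgradients there have norm at most $2$.

\medskip
\textit{Step 1: adding one level.} Given $U$ and $b$ as in Lemma~\ref{lemhaar}, set
$$ M_1:=\{(x,y):y=Ux\},\qquad M_2:=\{(x,y):x-y=\beta b\}, $$
and $\varphi_i:=\dist(\cdot,M_i)^2+\mu\|\cdot\|^2$. Let $z^*$ minimize $\varphi_1+\varphi_2$. Comparison with $0$ gives $\|z^*\|\leq1/(2n)$. Let $T_i$ be the affine function tangent to $\varphi_i$ at $z^*$. Then $T_1+T_2$ is constant and $\mu\|\cdot-z^*\|^2\leq\varphi_i-T_i\leq2\|\cdot-z^*\|^2$. Given $h_1'$, $h_2'\in\mathcal C$, define
\begin{gather*}
\psi_i:=T_i+9\delta^2+\frac{\mu\delta^2}2\,h_i'\Big(\frac{\cdot-z^*}\delta\Big),\\
\bar h_i:=\max\Big(\|\cdot\|^2,\frac{1+\varphi_i}8\Big),\qquad h_i:=\max\Big(\bar h_i,\frac{1+\psi_i}8\Big).
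\end{gather*}
The bounds on $\varphi_i-T_i$ show that
\begin{equation}\label{eqglue}
h_i(z)=\frac{1+\psi_i(z)}8\ \text{ if }\|z-z^*\|\leq2\delta,\qquad h_i(z)=\bar h_i(z)\ \text{ if }\|z-z^*\|\geq\rho .
\end{equation}
Since $\varphi_i(z)\leq5\|z\|^2$ for $\|z\|\geq1$, we have $h_i\in\mathcal C$. Moreover
$$ h_1+h_2\geq\text{const}+\theta\,(h_1'+h_2')\Big(\frac{\cdot-z^*}\delta\Big), $$
with equality within distance $2\delta$ of $z^*$. Every $1$-minimizer of $h_1'+h_2'$ has norm at most $\sqrt{3/2}$. Consequently, if $z$ is a $\theta^j$-minimizer of $h_1+h_2$ with $j\geq1$, then $(z-z^*)/\delta$ is a $\theta^{j-1}$-minimizer of $h_1'+h_2'$, and $\|z-z^*\|<2\delta$.

Starting from $(\|\cdot\|^2,\|\cdot\|^2)$ and repeating this construction $j$ times with independent matrices, we obtain a random pair of \textit{depth} $j$.

\medskip
\textit{Step 2: crossing one level takes many queries.} Run a deterministic procedure on $(\bar h_1,\bar h_2)$, and let $\tau$ be the index of the first answer within distance $\rho$ of $z^*$, or $\infty$ if there is none. We claim that $\mathbb P(\tau>q)\geq1/2$.

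The function $\bar h_2$ does not depend on $U$. The value $\bar h_1(z)$ depends only on the norms of the projections of $z$ onto $M_1$ and $M_1^\perp$. By this invariance, the answer to a query at $w=(w_1,w_2)$ is determined by
$$ \proj_{M_1}(w)=\tfrac12(w_1+U^\top w_2,\ Uw_1+w_2), $$
which costs two products. With a third product we put the first component of the answer into $E$. Hence the first $q$ queries fit the setting of Lemma~\ref{lemhaar}. On the event of that lemma, $M_1\cap M_2$ is a point of norm at most $2\sqrt2\,n\beta$, and comparison with this point gives $\dist(z^*,M_i)\leq4\beta n^{-2}$. Any $z=(x,y)$ within distance $\rho$ of $z^*$ then satisfies
$$ \|(\I-U)x-\beta b\|\leq\sqrt2\,\big(\dist(z,M_1)+\dist(z,M_2)\big)=O(\beta n^{-2}). $$
For large $n$ this is less than $c_1\beta/n$, so $x\notin E$. The claim follows.

\medskip
\textit{Step 3: the costs of the levels add up.} For a deterministic procedure run on the pair $(h_1,h_2)$ of depth $j$, let $Q$ be the index of the first answer that is a $\theta^j$-minimizer of $h_1+h_2$, or $\infty$. Let $W_j$ be the supremum of $\mathbb E\,2^{-Q/q}$ over all such procedures. Clearly $W_0\leq1$.

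Let $j\geq1$ and condition on the matrix $U$ of the outermost level, which fixes $\tau$. By \eqref{eqglue}, the first $\tau-1$ answers are those of $(\bar h_1,\bar h_2)$, and $Q\geq\tau$. Each later query to $h_i$ can be simulated by one query to $h_i'$, as follows. That query gives the proximal point for $(1+\psi_i)/8$. By \eqref{eqglue}, this point lies in the open ball of center $z^*$ and radius $2\delta$ if and only if the true answer does, and then they coincide. Otherwise the true answer is unchanged when $h_i'$ is replaced by $\|\cdot\|^2$, so it is determined by $U$. By Step~1, $Q\geq\tau-1+Q'$, where $Q'$ is the corresponding index for a procedure run on $(h_1',h_2')$. With Step~2, we obtain
$$ W_j\leq\mathbb E\big[2^{-(\tau-1)/q}\big]\,W_{j-1}\leq\tfrac34W_{j-1}. $$
Hence $\mathbb P(Q\leq N+1)\leq2^{(N+1)/q}(3/4)^j$.

\medskip
\textit{Step 4: conclusion.} Let $t:=\sqrt\eps$, and let $j$ be the largest integer with $\theta^j\geq9t$. For the pair of depth $j$, put $f:=\frac t2h_1(\cdot/t)$ and $g:=\frac t2h_2(\cdot/t)$. Then $\prox_{f+g}(0)=tp$, where $p$ minimizes $h_1+h_2+t\|\cdot\|^2$. The point $p$ lies in the unit ball and is a $t$-minimizer of $h_1+h_2$. The subgradients of $g$ at $tp$ have norm at most $1$, so this is an instance of $(\mathcal P)$ with $x=0$ and $R=1$.

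Since $h_1+h_2$ is $8$-Lipschitz on the ball of radius $2$, a correct output divided by $t$ is a $9t$-minimizer of $h_1+h_2$. We submit it as a last query with $\gamma=0$. Averaging over the randomness of the procedure, Step~3 gives $2/3\leq2^{(N+1)/q}(3/4)^j$. For $\eps\leq d^{-C}$ with $C$ large, the integer $j$ is large and of order $\log(1/\eps)/\log d$. Since $q$ is of order $d$, the theorem follows.
\end{proof}

\begin{remark}
We leave three questions open. The first is whether randomization really saves a factor $\log d$. The second concerns the absolute constants, which our proofs leave far apart. The third is the exact complexity in fixed dimension for a sum of many functions, where each term carries its own multiplier.
\end{remark}

\appendix

\section{The one-dimensional case}\label{app}

We prove Proposition~\ref{propkey} for $d=1$, where no potential is needed. We use the charts of Section~\ref{secpot}, which make sense whenever $\Delta(p,q)=0$. Call such a pair \textit{free at scale $r$} if all $A_i\circ P_1$ and $B_i\circ P_2$ are nonnegative on $[-1,1]^2$. Put $r_*:=100^{-N}/4$ and $m:=r_*^2/1000$. We start from $p=q=0$ and $r=1/4$, and we show that each query can be answered while leaving a free pair at scale $r/100$. The coordinates $x$ and $\lambda$ will move by at most $r/4$ at each step, so they stay in $[-1/4,1/4]$.

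Let $\nu$ be the sign of the query and let $\mu:=m/r^2\leq10^{-3}$. Take
\begin{align*}
D_1&:=\{P_1(a,\nu(a^2/2+\mu)):|a|\leq1/2\},\\
D_2&:=\{P_2(\nu b,\nu(b^2/2+\mu)):|b|\leq1/2\}.
\end{align*}
By \eqref{eqgap}, $\nu\Delta=r^2((a-b)^2/2+2\mu)\geq2m$ on $D_1\times D_2$. Lemma~\ref{lemanswer} thus provides an answer, with functions $A$ and $B$. The polynomials
$$ \alpha(a):=r^{-2}A(P_1(a,\nu a^2/2)),\qquad\beta(b):=r^{-2}B(P_2(\nu b,\nu b^2/2)) $$
have second derivative $1$ and are at least $-\mu$ on $[-1/2,1/2]$.

At least two of the points $-1/4$, $0$, $1/4$ lie at distance at least $1/8$ from the minimizer of $\alpha$ on this interval. At such a point $a$ we have $\alpha(a)\geq1/128-\mu\geq1/150$. The inequalities $\alpha(a\pm1/4)\geq-\mu$ then give
$$ |\alpha'(a)|\leq4\alpha(a)+1/8+4\mu\leq24\,\alpha(a). $$
The same holds for $\beta$, so one of the three points, say $a$, is suitable for both. The new pair is $(P_1(a,\nu a^2/2),P_2(\nu a,\nu a^2/2))$, and it satisfies $\Delta=0$. With $\vartheta:=1/100$, its first chart at scale $\vartheta r$ is
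$$ P_1'(a',s')=P_1\big(a+\vartheta a',\ \nu a^2/2+\vartheta\nu aa'+\vartheta^2s'\big). $$
For $(a',s')\in[-1,1]^2$, the argument of $P_1$ lies in $[-1,1]^2$, so the old constraints hold. The new one holds as well, since
$$ r^{-2}A(P_1'(a',s'))=\alpha(a)+\vartheta\alpha'(a)a'+\nu\vartheta^2s'\geq0.76\,\alpha(a)-10^{-4}>0 . $$
The second chart is treated in the same way. Hence the new pair is free.

After $N$ queries we have a free pair at scale $r_*$. Both pairs $(P_1(\pm1,0),q)$ satisfy the assumptions of Lemma~\ref{lemcomplete}, and one of the two points $x\pm r_*$ is at distance at least $r_*$ from $\hat x$. We take it as $x^*$. The proposition follows as soon as $C_0$ is so large that $\eta\leq m$.

\end{document}
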